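# The Smallest Linear Program for the Maximum Service DAG Flow

Claude

*Autonomous unpublished manuscript*

***Abstract*—The maximum flow of a service directed acyclic graph (DAG) in a computing network is given by a linear program (LP) with exponentially many variables, whereas the compact flow-based LP may overestimate it. We determine how small a correct LP can be. Every service DAG has a unique *core*, obtained by fusing functions as long as no network loses throughput. Let $w^*$ be the width of the core, which is its treewidth up to a convention for small values. For every fixed service DAG, the smallest LP that is linear in the capacities and correct on all directed $n$-node networks has $\Theta(n^{w^*+1})$ inequalities. The lower bound is unconditional and also holds for $(1-\epsilon)$-approximate LPs, for some $\epsilon>0$ depending on the DAG. Consequently, the flow-based LP is exact on all networks if and only if $w^*=1$. This condition can be tested in polynomial time when every function has a positive computation requirement. It holds for mixture-of-experts models with identical experts in each layer, which are equivalent to service function chains.**

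## I. Introduction

A service DAG describes a computation by the work of its functions and the traffic between them. Li and Zhang [1] introduced the *maximum multi-commodity service DAG flow (MMCF-DAG)* problem, which asks for the largest rate at which a network with limited link and node capacities can execute such services.

Classical maximum flow has a path-based LP and an equivalent, much smaller flow-based LP. For service DAGs the equivalence fails, since a flow-based solution need not decompose into executions of the service [1, Remark 1]. The formulation in [1] therefore has one variable for each mapping of the DAG into the network.

This leaves a basic question: *for a given service DAG, how small can a correct LP be?* We answer it up to a constant factor for every service DAG. The answer depends on the weights as well as the shape of the DAG. On $n$-node networks, a single fork–join needs $\Theta(n^3)$ inequalities for some weights and $\Theta(n^2)$ for others. Some DAGs of arbitrarily large treewidth need only $\Theta(n^2)$.

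### A. Related Work

*1) Service flows and virtual network embedding:* Compact LPs are known for chains and trees [2]–[4]. Rost and Schmid showed that the flow-based LP can fail for requests with undirected cycles [4], and gave larger decomposable formulations [5]. The algorithms of [1], [6] are exponential in the treewidth. Vyavahare *et al.* [7] proved hardness and approximation results for general DAGs. Benhamiche *et al.* [8] recently described the polytope of one-to-one embeddings of a single edge into a path.

*2) Cores:* The treewidth of the core governs the complexity of homomorphism problems [9] and the power of local consistency [10]. The closest work to ours is that of Carbonnel, Romero, and Živný [11]. They define cores of valued structures and use them to characterize tractability and exactness of the Sherali–Adams hierarchy. Section III adapts their theory to services, whose edges may be routed along paths or vanish by co-location. Their LP lower bounds concern one hierarchy, while ours concern all formulations.

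*3) Extended formulations:* LPs built on tree decompositions are standard [12], and treewidth-based lower bounds are known for certain Boolean problems [13], [14]. Lifting theorems [15]–[18] turn Sherali–Adams lower bounds into general ones through Yannakakis's factorization [19]. Those theorems lose a constant factor in the exponent or at least a polylogarithmic factor in the size.

We know of no earlier lower bound on the size of arbitrary LPs for service DAG flow, and of no characterization of the weighted DAGs for which the flow-based LP is exact.

### B. Contribution

A tight bound faces two obstacles. First, all functions see the same resource prices and may be placed anywhere, so hard instances cannot be built by restricting placements. Second, the lifting step may lose only a constant factor. Our results are the following.

- Two service DAGs have equal throughput on all networks if and only if their cores are isomorphic (Theorem 1).
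- For every fixed service DAG, the smallest LP formulation for all directed $n$-node networks has size $\Theta(n^{w^*+1})$, even if a sufficiently small relative error is allowed (Theorem 2). The constants and the permitted error depend on the DAG.
- The flow-based LP is exact on all networks if and only if $w^*=1$. For positive computation requirements, this is decidable in polynomial time (Theorem 3).

Section II sets up the model, and Section III constructs the core. Section IV proves the size bound, Section V gives its consequences, and Section VI concludes. Two proofs are deferred to the appendices.

## II. System Model

We use the model of [1], slightly enlarged so that it is closed under fusing functions.

### A. Service DAG Model

A *service graph* $\phi$ has a finite vertex set $X$ and a set $K\subseteq X$ of *anchors*, namely its service sources and sinks. The remaining vertices form the set $F$ of *functions*. Each vertex has a computation requirement $r^i\ge0$, and each ordered pair of distinct vertices has a scaling factor $\xi^{ij}\ge0$. The pairs with $\xi^{ij}>0$ form the set $E^\phi$ of *dependencies*. A *service DAG* is an acyclic service graph with $r=0$ on $K$. An *isomorphism* is a bijection that fixes every anchor and preserves $r$ and $\xi$.

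**Definition 1** (Width)**.** *Subdivide each dependency by a new vertex, called its relay, forget the directions, and delete the anchors. Call the resulting graph $H^\phi$. The width of $\phi$ is $w(\phi)=\max\{1,\mathrm{tw}(H^\phi)\}$.*

Thus $w(\phi)=1$ exactly when the dependencies between functions form a forest, where two opposite dependencies count as a cycle. For a service DAG, $w(\phi)$ is the treewidth of the graph on its functions, or $1$ if that is larger.

### B. Computing Network Model

A network has a set $V$ of $n$ nodes and a capacity vector $\mu\in\mathbb R_{\ge0}^{n^2}$, with an entry $\mu_u$ for each node and $\mu_{uv}$ for each ordered pair of distinct nodes. Absent links have capacity zero. An *anchoring* $\sigma:K\to V$ locates the anchors.

A *mapping* $m$ consists of a *placement* $X\to V$ that extends $\sigma$ and, for each dependency $(i,j)$, a simple directed path from $m(i)$ to $m(j)$. The path is empty if $m(i)=m(j)$. The *load* $\ell(m)\in\mathbb R^{n^2}$ charges $r^i$ to node $m(i)$ and $\xi^{ij}$ to each link on the path of $(i,j)$.

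A random mapping *fits* $\mu$ if $\mathbb E\,\ell(m)\le\mu$. The capacity vectors that support one unit of service flow form the polyhedron
$$Q_\phi=\operatorname{conv}\{\ell(m)\}+\mathbb R_{\ge0}^{n^2}.$$
The *throughput* is $f_\phi(\mu)=\sup\{\theta>0:\mu/\theta\in Q_\phi\}$, with $\sup\emptyset=0$. For prices $c\ge0$, the minimum of $c\cdot\mu$ over $Q_\phi$ is the optimum of the unconstrained valid mapping problem of [1].

Two service graphs with the same anchors are *equivalent*, written $\phi\equiv\psi$, if $Q_\phi=Q_\psi$ for all $(V,\sigma)$. This means that their throughputs always agree. Equivalent services are also interchangeable in any MMCF-DAG instance, since commodities interact only through the sum of their loads.

### C. LP Formulations

**Definition 2** (Formulation)**.** *For $0\le\epsilon<1$, a $(1-\epsilon)$-formulation is a linear system in $\mu$ and auxiliary variables whose projection $Q'$ onto $\mu$ satisfies $Q_\phi\subseteq Q'\subseteq(1-\epsilon)Q_\phi$. Its size is its number of inequalities. Let $\mathrm{size}_\epsilon(\phi,n)$ be the least size for $n$ nodes and an injective anchoring.*

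Consider any maximization LP in which the capacities appear linearly on the right-hand side and whose value always lies between $(1-\epsilon)f_\phi(\mu)$ and $f_\phi(\mu)$. It becomes a $(1-\epsilon)$-formulation once we add $\mu\ge0$ and require an objective value of at least $1-\epsilon$.

The *flow-based LP* has a probability vector $P_i$ on $V$ for each vertex $i$, concentrated on $\sigma(i)$ if $i\in K$. For each dependency it has a link flow $h^{ij}\ge0$ with net outflow $P_i(u)-P_j(u)$ at every node $u$. It requires
$$\sum_i r^iP_i(u)\le\mu_u,\qquad \sum_{(i,j)}\xi^{ij}h^{ij}_{uv}\le\mu_{uv}.$$
We call a solution a *fractional mapping that fits $\mu$*, and write $R_\phi$ for the set of $\mu$ that admit one. This system has size $O(n^2)$, and $Q_\phi\subseteq R_\phi$.

## III. The Core of a Service DAG

This section reduces every service to a canonical form. The statements parallel those for valued structures in [11, Sec. 3].

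### A. Comparing Two Services

A service graph can itself be read as a network. Its *own network* has node set $X$, the identity anchoring, and capacities $\mu^\phi=(r,\xi)$. A *self-mapping* is a random mapping of $\phi$ that fits $\mu^\phi$.

**Lemma 1.** *We have $Q_\phi\subseteq Q_\psi$ for all $(V,\sigma)$ if and only if some random mapping of $\psi$ fits $\mu^\phi$. The same holds for $R$ and fractional mappings.*

*Proof:* Necessity follows from $\mu^\phi\in Q_\phi\subseteq R_\phi$.

For sufficiency, let a random mapping $m'$ of $\psi$ fit $\mu^\phi$, and let an independent random mapping $m$ of $\phi$ fit $\mu$. Every link used by $m'$ is a dependency of $\phi$. Place each vertex $a$ at $m(m'(a))$, replace each link of each path by its path under $m$, and erase cycles. By linearity, this *composition* fits $\mu$.

Fractional mappings compose in the same way, by $P''_a=\sum_iP'_a(i)P_i$ and $h''^{ab}=\sum_{(i,j)}h'^{ab}_{ij}h^{ij}$. ∎

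### B. Lossless Fusion

Let $g:X\to X$ fix the anchors. The *fusion* $g(\phi)$ has vertex set $g(X)$, with weights summed over preimages and loops discarded. Placing $\phi$ by $g$ and using direct links gives the load $\mu^{g(\phi)}$, so $Q_{g(\phi)}\subseteq Q_\phi$.

**Definition 3** (Core)**.** *A fusion is lossless if $g(\phi)\equiv\phi$. A service graph is irreducible if no noninjective fusion of it is lossless. A core of $\phi$ is an irreducible graph obtained from $\phi$ by lossless fusions.*

A core exists because each noninjective fusion removes a vertex. For example, take the chain $S\to1\to2\to D$ with unit weights. The fused function can be placed at node $1$ or node $2$ with equal probability, which fits the chain's own network. Hence the two functions fuse losslessly.

**Lemma 2.** *If a placement $g$ has positive probability in a self-mapping of $\phi$, then $g(\phi)\equiv\phi$.*

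*Proof:* Fix $(V,\sigma)$ and prices $c\ge0$, and let $\mathrm{opt}$ denote the minimum mapping cost. Compose the self-mapping with an optimal mapping $m$ of $\phi$. The result has expected cost at most $\mathrm{opt}(\phi)$ and has the random placement $m\circ g$.

A mapping with placement $m\circ g$ costs at least $\mathrm{opt}(g(\phi))$, as is seen by rerouting along shortest paths. Hence $\mathbb E\,\mathrm{opt}(g(\phi))\le\mathrm{opt}(\phi)$. Since $\mathrm{opt}(g(\phi))\ge\mathrm{opt}(\phi)$ for every $g$, equality holds throughout the support. The optima for all $c\ge0$ determine the polyhedra. ∎

**Lemma 3.** *Let $\phi\equiv\psi$ be irreducible, and let a random mapping of $\phi$ fit $\mu^\psi$. Then every mapping in its support has an isomorphism as its placement and routes each dependency over a single link.*

*Proof:* By Lemma 1, some random mapping of $\psi$ fits $\mu^\phi$, so each step below also applies with the roles reversed. The composition of the two is a self-mapping of $\phi$, whose placements are injective by Lemma 2. Hence the placements of the given random mapping are injective, and by symmetry they are bijective.

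Every dependency therefore uses at least one link, and
$$\|\mu^\psi\|_1\ge\mathbb E\|\ell(m)\|_1\ge\|\mu^\phi\|_1 .$$
By symmetry, equality holds. Thus all paths are single links, $\mu^\psi=\mathbb E\,\ell(m)$, and each $\ell(m)$ is a coordinate permutation of $\mu^\phi$.

It follows that $\|\mu^\psi\|_2\le\|\mu^\phi\|_2$, again with equality by symmetry. Strict convexity of $\|\cdot\|_2^2$ gives $\ell(m)=\mu^\psi$ throughout the support, so each placement is an isomorphism. ∎

Lemmas 1 and 3 show that equivalent irreducible graphs are isomorphic, which proves the following.

**Theorem 1.** *Every service graph $\phi$ has a unique core $\phi^*$ up to isomorphism, and $\phi\equiv\psi$ if and only if $\phi^*$ and $\psi^*$ are isomorphic.*

We write $w^*(\phi)=w(\phi^*)$.

## IV. The Smallest LP for Service DAG Flow

**Theorem 2.** *For every service graph $\phi$ there is $\epsilon_0>0$ such that, for all $0\le\epsilon\le\epsilon_0$,*
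$$\mathrm{size}_\epsilon(\phi,n)=\Theta\big(n^{w^*(\phi)+1}\big)\qquad(n\to\infty).$$
*The implied constants depend only on $\phi$.*

### A. Upper Bound

The upper bound follows by applying the next lemma to $\phi^*$. Its constructions are standard [2], [4], [12].

**Lemma 4.** *For every anchoring, $Q_\phi$ has an exact formulation of size $O(n^{w(\phi)+1})$. If $w(\phi)=1$, every fractional mapping that fits $\mu$ yields a random mapping that fits $\mu$ and has the same marginals $P_i$. In particular, $R_\phi=Q_\phi$ in this case.*

*Proof:* Let $w=w(\phi)=1$. Decompose $h^{ij}$ into paths from surplus nodes to deficit nodes, discard cycles, and add an empty path at each $u$ with weight $\min\{P_i(u),P_j(u)\}$. This gives a random path whose endpoints have laws $P_i$ and $P_j$, and whose expected link usage is at most $h^{ij}$.

Sample a location for the root of each tree of functions. Proceed outward, sampling each path conditionally on its endpoint that is already placed. Dependencies incident to anchors cause no conflict, since anchors have fixed locations.

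For $w\ge2$, the graph on $F$ is a minor of $H^\phi$ and so has a tree decomposition of width at most $w$. Introduce a distribution over the placements of each bag, and require adjacent bags to agree on their intersection. Such distributions extend to a joint distribution by sampling along the tree.

They also specify the joint law $P_{ij}$ of the endpoints of each dependency. For each dependency and each origin $u$, introduce a flow that delivers $P_{ij}(u,v)$ from $u$ to every $v$, and impose the capacity constraints. Path decomposition shows that this system is exact. Its size is $O(n^{w+1}+n^3)$. ∎

Replacing total probability $1$ by a rate variable for each commodity, and adding up the loads, gives an exact LP for MMCF-DAG of size $\sum_\phi O(n^{w^*(\phi)+1})$.

### B. Lower Bound

A *constraint system* on a graph $H$ gives each vertex a finite domain and each edge a set of allowed pairs of values. We write $W(x)$ for the number of edges violated by an assignment $x$, and identify the system with $W$. We first show that, for an irreducible service, prices alone can express any constraint system.

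**Lemma 5.** *Let $\phi$ be irreducible, and let $H=H^\phi$ have $p$ vertices and $M\ge1$ edges. There is a constant $C\ge0$, depending only on $\phi$, with the following property. If $\sigma$ is injective and $n\ge|K|+pN$, there are mappings $m_x$, $x\in[N]^p$, such that every constraint system $W$ on $H$ with domains $[N]$ has prices $c^W\ge0$ with*
$$c^W\cdot\ell(m_x)=C+W(x)\ \text{ for all }x,\qquad \min_{\mu\in Q_\phi}c^W\cdot\mu=C+\min_xW(x).$$

*Proof: Step 1 (prices that force one shape).* Consider the node set $Y=X\cup E^\phi$, consisting of the vertices and the relays, with the identity anchoring. Call a mapping into $Y$ *canonical* if its placement is an automorphism $\alpha$ and it routes each $(i,j)$ in two links through the relay of $(\alpha(i),\alpha(j))$. All canonical mappings have the same load $\nu$.

We claim that a random mapping that fits $\nu$ is supported on canonical mappings. Let $\kappa:Y\to X$ fix $X$ and send each relay to one of its two endpoints. Contraction by $\kappa$ turns the random mapping into a self-mapping. By Lemma 3, $\kappa\circ g$ is an automorphism for every such $\kappa$ and every placement $g$ in the support.

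Suppose that $g$ places a vertex on a relay $e$. It is then the only vertex there. Changing $\kappa(e)$ alone gives two bijections of $X$ that differ at exactly one point, which is impossible. Hence $g=\kappa\circ g$ is an automorphism. A path through $k$ relays contracts to a simple path with $k$ links, so $k=1$ by Lemma 3. This proves the claim.

Thus $\nu$ lies outside $\operatorname{conv}\{\ell(m):m\text{ noncanonical}\}+\mathbb R_{\ge0}^{|Y|^2}$. Strict separation gives prices $c\ge0$ under which each of the finitely many noncanonical mappings costs more than $c\cdot\nu$. Perturb $c$ to be positive and scale it up. With $C=c\cdot\nu$, we may then assume that

- every noncanonical mapping costs at least $C+M$, and
- every link has price at least $\Lambda=M/\min_{e\in E^\phi}\xi^e$.

*Step 2 (copying the nodes).* Label the nodes of $V\setminus\sigma(K)$ by pairs $(v,a)\in V(H)\times[N]$, using each pair at least once, and fix one representative node for each label. Let $\pi:V\to Y$ send $\sigma(i)$ to $i$ and each node labeled $(v,a)$ to $v$.

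Give node $u$ the price $c_{\pi(u)}$. Give link $(u,u')$ the price $c_{\pi(u)\pi(u')}$, or $\Lambda$ if $\pi(u)=\pi(u')$. Finally, let $\{v,e\}$ be an edge of $H$, where $e$ is the relay. Whenever the values $(a,b)$ violate this edge, add $1/\xi^e$ to the prices of the links between nodes labeled $(v,a)$ and $(e,b)$. This defines $c^W$.

Let $m_x$ place each function $i$ at the representative of $(i,x_i)$ and route each dependency $e$ in two links through the representative of $(e,x_e)$. Its cost is $C+W(x)$.

Now let $m$ be any mapping of cost less than $C+M$. Apply $\pi$ and erase loops and cycles from the paths, obtaining a mapping $\bar m$ into $Y$. Each erased link contributed at least $M$ to the cost of $m$, and $c\cdot\ell(\bar m)\ge C$. Hence nothing was erased and $\bar m$ is canonical.

So $m$ uses exactly one node above each $v\in V(H)$. If these nodes have labels $(v,x_v)$, then $m$ costs $C+W(x)$. Since $W\le M$, the formula for the minimum follows. ∎

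Next we need an unsatisfiable system that appears satisfiable on any $w$ variables. The parity construction follows [10], [11]. Expectations over $z$ are uniform.

**Lemma 6.** *Let $H$ have $M$ edges and treewidth $w\ge2$. There are a constraint system $W$ on $H$, with domains $D_v$, and a function $L:\prod_vD_v\to\mathbb R$ such that $W\ge1$ everywhere and*
$$\mathbb E\big[L(z)\big(W(z)-\tfrac12\big)\big]\le-\tfrac14,\qquad \mathbb E[L\mid z_I]\ge\tfrac1{4M}\ \text{ whenever }|I|\le w.$$

*Proof:* We may assume that $H$ is connected, by using one-point domains and trivial constraints outside a component of treewidth $w$. By the theorem of Seymour and Thomas [20], one can choose a component $\beta(I)$ of $H-I$ for each $|I|\le w$, so that $I\subseteq J$ implies $\beta(J)\subseteq\beta(I)$.

Fix a vertex $v_0$. Let $D_v$ consist of the $0/1$ labelings of the edges at $v$ whose sum is odd if $v=v_0$ and even otherwise. Each edge requires its endpoints to give it the same label. Adding up the parities shows that $W\ge1$.

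For a vertex $t$, let $Z_t$ be the set of labelings of all edges that have the prescribed parity at every vertex except $t$. It contains the indicator of a $v_0$–$t$ path. For $|I|\le w$ and $t\in\beta(I)$, a uniform element of $Z_t$ induces a distribution $\rho_I$ on $\prod_{v\in I}D_v$.

This distribution does not depend on $t$. Indeed, adding a $t$–$t'$ path inside $\beta(I)$ modulo $2$ is a bijection $Z_t\to Z_{t'}$ that changes no edge meeting $I$. For $I\subseteq J$, choosing $t\in\beta(J)$ therefore shows that $\rho_I$ is a marginal of $\rho_J$.

For each $v$, take an orthonormal basis of the functions on $D_v$ that contains the constant $1$. For a product $\chi$ of basis functions, let $I(\chi)$ be the set of its nonconstant coordinates. Define
$$L_0=\sum_{\chi:\,|I(\chi)|\le w}\mathbb E_{\rho_{I(\chi)}}[\chi]\;\chi .$$
By consistency, $\mathbb E[L_0u]=\mathbb E_{\rho_I}[u]$ for every function $u$ of $z_I$ with $|I|\le w$. Hence $\mathbb E L_0=1$ and $\mathbb E[L_0\mid z_I]\ge0$. Moreover, $\mathbb E[L_0W]=0$, because $w\ge2$ and $\rho_I$ satisfies every edge inside $I$. Since $W\le M$, the function $L=L_0+1/(4M)$ has both required properties. ∎

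We enlarge the domains to $[N]$ by random tables, in the spirit of the random planting of [15]. Let $y_v:[N]\to D_v$ be independent uniformly random functions, and write $y(x)=(y_v(x_v))_v$. Let $t^-=\max\{0,-t\}$.

**Lemma 7.** *Let $w<p$, and let $L:D_1\times\dots\times D_p\to[-B,B]$ satisfy $\mathbb E[L\mid z_I]\ge\eta>0$ whenever $|I|\le w$. There is a constant $A$, independent of $N$, such that every $q:[N]^p\to[0,1]$ satisfies*
$$\mathbb E_y\Big[\big(\mathbb E_x[q(x)L(y(x))]\big)^-\Big]\le A\,N^{-(w+1)}.$$

Appendix A contains the proof.

*Proof of the lower bound in Theorem 2:* We may assume that $\phi=\phi^*$. Let $w=w(\phi)$, and consider a $(1-\epsilon)$-formulation with $k$ inequalities and projection $Q'$.

Suppose first that $w=1$. The polyhedron $Q'$ is full-dimensional and contains no line, so it has a chain of $n^2+1$ nonempty faces. Their preimages form a strict chain of faces of the formulation. Each step down this chain makes a new inequality tight, so $k\ge n^2$.

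Now let $w\ge2$. Take $p,M,C$ from Lemma 5 and $W,L$ from Lemma 6. Set $N=\lfloor(n-|K|)/p\rfloor$ and $\epsilon_0=1/(2C+2)$.

For each $y$, the function $x\mapsto W(y(x))$ is an unsatisfiable constraint system with domains $[N]$. Its prices $c^y$ satisfy $c^y\cdot\mu\ge C+1$ on $Q_\phi$, and hence $c^y\cdot\mu\ge C+\frac12$ on $Q'$.

By Farkas' lemma, on the feasible set of the formulation, $c^y\cdot\mu-C-\frac12$ is a nonnegative combination of the $k$ slacks and the constant $1$. Evaluate this identity at a fixed preimage of each $\ell(m_x)$. We obtain
$$W(y(x))-\tfrac12=\sum_{j=0}^k\lambda_j(y)\,q_j(x),\qquad\lambda_j,q_j\ge0. \tag{1}$$
Discard the terms with $q_j\equiv0$ and rescale so that $\max_xq_j(x)=1$. Then (1) gives $\lambda_j(y)\le M$.

Multiply (1) by $L(y(x))$ and average over $x$ and $y$. Since $y(x)$ is uniform, Lemmas 6 and 7 give
$$-\tfrac14\ \ge\ \sum_j\mathbb E_y\Big[\lambda_j(y)\,\mathbb E_x[q_j(x)L(y(x))]\Big]\ \ge\ -(k+1)MA\,N^{-(w+1)}.$$
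Therefore $k+1\ge N^{w+1}/(4MA)=\Omega(n^{w+1})$. ∎

**Remark 1.** *Lemma 4 applies to every service graph equivalent to $\phi$. Hence Theorem 2 shows that $w^*(\phi)$ is the least width of any such graph. In particular, $w^*(\phi)\le w(\phi)$.*

**Remark 2.** *Fix any graph of treewidth $w\ge2$, and consider the convex hull of its labelings with $N$ labels, encoded by the indicators of the label pairs on its edges. Each $W(y(x))$ is linear in these indicators. The same argument therefore shows that this marginal polytope has extension complexity $\Theta(N^{w+1})$.*

## V. Consequences for MMCF-DAG

### A. Exactness of the Flow-Based LP

**Theorem 3.** *We have $R_\phi=Q_\phi$ for all $(V,\sigma)$ if and only if $w^*(\phi)=1$. For a service DAG with rational weights and $r^i>0$ for all $i\in F$, Algorithm 1 decides this condition in polynomial time and returns the core when it holds.*

*Proof:* Lemma 1 gives $R_\phi=R_{\phi^*}$, because every random mapping yields a fractional one. If $w^*(\phi)=1$, then $R_{\phi^*}=Q_{\phi^*}=Q_\phi$ by Lemma 4. Conversely, exactness gives a formulation of size $O(n^2)$, so $w^*(\phi)=1$ by Theorem 2. The algorithm is analyzed in Appendix B. ∎

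Thus, if the flow-based LP is wrong for a service on even one network, every exact formulation for that service needs $\Omega(n^3)$ inequalities.

**Algorithm 1** Exactness Test

1. For each $i,j\in F$, maximize $P_i(j)$ over the fractional mappings of $\phi$ that fit $\mu^\phi$.
2. Draw an arc $i\to j$ whenever this maximum is positive. Call the strongly connected components *blocks*.
3. Fuse each block into one function, obtaining $\psi$.
4. If $w(\psi)=1$, return $\psi$. Otherwise report that $w^*(\phi)\ge2$.

### B. AI Workloads and Worst-Case Weights

Call a service DAG *token-routed* if its vertices are arranged in stages $0,\dots,T$, where stages $0$ and $T$ consist of its only source and its only sink, and its weights have the following form. For some random route $(i_0,\dots,i_T)$ with one vertex per stage, and some constants $a_t,b_t\ge0$,
$$r^i=a_t\Pr[i_t=i],\qquad \xi^{ij}=b_t\Pr[i_t=i,\ i_{t+1}=j]$$
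for $i$ in stage $t$ and $j$ in stage $t+1$. There are no other dependencies.

**Proposition 1.** *A token-routed DAG is equivalent to the chain with computation requirements $a_t$ and scaling factors $b_t$. Hence its flow-based LP is exact.*

*Proof:* The chain is the fusion of the stages. Mapping the chain along the random route has expected load $\mu^\phi$, so the fusion is lossless by Lemma 1. Remark 1 and Theorem 3 give exactness. ∎

A weighted grid collapses to a path by the same mechanism in [11, Example 16]. Proposition 1 covers mixture-of-experts models with identical experts in each layer, including the Mixtral and Qwen3 workloads that [1] treats heuristically. Since the model has no memory constraints, their exact optimum is that of a chain. The proposition also covers all-to-all exchanges between stages of $k$ identical shards, which have treewidth at least $k$.

On the other hand, the shape of a DAG alone never guarantees a saving.

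**Proposition 2.** *Every service DAG in which each function has an incoming dependency can be reweighted, keeping the same dependencies, so that it is irreducible.*

*Proof:* Number the functions $1,\dots,k$ topologically, and choose $b>k+|E^\phi|$. Set $r^j=b^j$. Give the dependencies entering function $j$ the factor $b^{-j}$, and those entering an anchor the factor $b^{-k-1}$.

On the node set $X$, price node $j$ at $b^{-j}$ and each anchor at $1$. Price the links entering $j$ at $b^j$ and those entering an anchor at $b^{k+1}$. The identity mapping costs $k+|E^\phi|<b$.

In any other placement, let $j$ be the first displaced function. If it lies on an anchor or on a node $j'<j$, its processing costs at least $b$. If it lies on $j'>j$, one of its incoming dependencies must enter $j'$, at a cost of at least $b$. So every noninjective fusion increases the minimum cost. ∎

In particular, a four-function fork–join needs $\Theta(n^3)$ inequalities with these weights, and $\Theta(n^2)$ when its two branches are identical.

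### C. Computational Complexity

Lemma 5 also gives the analogue for service DAGs of the classifications in [9], [11].

**Corollary 1.** *Assume $\mathrm{FPT}\ne\mathrm W[1]$, and let $\mathcal C$ be a recursively enumerable class of service DAGs with rational weights. The throughput $f_\phi(\mu)$, $\phi\in\mathcal C$, can be computed exactly in time $T(\phi)\,|\mu|^{O(1)}$ for some computable $T$ if and only if $w^*$ is bounded on $\mathcal C$. Here $|\mu|$ is the encoding length of $\mu$.*

*Proof:* Cores are computable by Lemma 1, so Lemma 4 gives sufficiency.

Conversely, such an algorithm is a membership oracle for $Q_\phi$. With $b=1+\|\mu^\phi\|_1$, the polytope $Q_\phi\cap[0,3b]^{n^2}$ contains all load vectors and the cube $[b,3b]^{n^2}$. Given a membership oracle and known inner and outer balls, a linear function can be optimized to any additive accuracy in oracle-polynomial time [21, Sec. 4.3].

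The prices in Lemma 5 can be chosen rational and computable. We can therefore decide constraint systems on the graphs $H^{\phi^*}$, $\phi\in\mathcal C$, in fixed-parameter time. This problem is W[1]-hard for every recursively enumerable class of graphs of unbounded treewidth [9]. ∎

## VI. Conclusion

For every fixed service DAG, the smallest LP for its maximum flow on arbitrary directed $n$-node networks has size $\Theta(n^{w^*+1})$, where $w^*$ is the width of its core. The flow-based LP is exact on all networks precisely when $w^*=1$. The lower bound concerns formulations that serve all capacity vectors, with an error below a threshold that depends on the DAG. The optimal size for a prescribed sparse topology, or for a larger error, remains open.

## Appendix A: Proof of Lemma 7

We use a peeling argument of the kind found in [17], [18], [22]. Its threshold is chosen according to the size of the set, which is what avoids logarithmic losses.

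The left-hand side is convex in $q$, so we may assume that $q$ is the indicator of a nonempty set $S\subseteq[N]^p$. Put $\delta=\eta/(2B+\eta)$, and define $s>0$ by
$$\delta|S|=s^{w+1}N^{p-w-1}.$$

*Partition.* Start with $U=S$. While $|U|>\delta|S|$, extract a piece as follows. Set $T=U$ and $I=\emptyset$. As long as there are $v\notin I$ and $a\in[N]$ such that more than $|T|/s$ points of $T$ have $x_v=a$, restrict $T$ to these points and add $v$ to $I$. Then remove $T$ from $U$.

If $|I|$ ever reached $w+1$, we would have $|T|\ge|U|s^{-(w+1)}>N^{p-w-1}$, which is impossible with $w+1$ coordinates fixed. So each piece $T$ is nonempty and constant on a set $I$ of at most $w$ coordinates. For $v\notin I$, the fraction $\tau_{v,a}$ of its points with $x_v=a$ is at most $1/s$. The partition does not depend on $y$.

*Concentration.* For a piece $T$, let $G_T(y)$ be the average of $L(y(x))$ over $x\in T$. Condition on the $|I|$ table entries read by the fixed coordinates. For each $x\in T$, the other coordinates of $y(x)$ are independent and uniform, so $G_T$ has conditional mean at least $\eta$.

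Changing one entry $y_v(a)$ with $v\notin I$ changes $G_T$ by at most $2B\tau_{v,a}$, and $\sum_{v\notin I,a}\tau_{v,a}^2\le p/s$. McDiarmid's bounded differences inequality [23] gives
$$\Pr[G_T<\eta/2]\le e^{-\gamma s},\qquad\gamma=\frac{\eta^2}{8B^2p}.$$

*Summation.* Let $b(y)$ be the total size of the pieces with $G_T<\eta/2$. Then $\mathbb E\,b(y)\le|S|e^{-\gamma s}$. The final remainder satisfies $|U|\le\delta|S|$, and $(B+\eta/2)\delta=\eta/2$. Since $\eta\le B$,
$$\sum_{x\in S}L(y(x))\ \ge\ \frac\eta2|S|-\Big(B+\frac\eta2\Big)\big(|U|+b(y)\big)\ \ge\ -2B\,b(y).$$
The expectation in the lemma is therefore at most
$$2B\,|S|\,N^{-p}e^{-\gamma s}=\frac{2B}{\delta}\,s^{w+1}e^{-\gamma s}\,N^{-(w+1)}.$$
Take $A=(2B/\delta)\sup_{s>0}s^{w+1}e^{-\gamma s}$, which is finite. ∎

## Appendix B: Analysis of Algorithm 1

The algorithm solves $|F|^2$ LPs of polynomial size. We show that $w(\psi)=1$ if and only if $w^*(\phi)=1$, and that $\psi$ is then the core.

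*A fractional mapping of $\psi$ fits $\mu^\phi$.* Average the solutions found in Step 1, and let $P$ be the resulting matrix $(P_i(j))_{i,j\in F}$. It is positive exactly on the arcs. Anchors have no computation capacity and $r>0$ on $F$, so $P$ is stochastic. The node constraints say that $rP\le r$, and comparing sums gives $rP=r$. A Markov chain with a positive stationary measure has no transient states, so the blocks are its closed classes.

The matrices of the fractional mappings that fit $\mu^\phi$ form a closed convex set. By composition, this set is closed under products. It therefore contains $\lim_k\frac1k\sum_{t=1}^kP^t$, whose rows are equal within each block.

Give each block its common row, and give each dependency of $\psi$ the $\xi$-weighted average of the flows of its constituents. This fractional mapping of $\psi$ fits $\mu^\phi$, so $R_\phi\subseteq R_\psi$.

*Soundness.* If $w(\psi)=1$, then $Q_\phi\subseteq R_\phi\subseteq R_\psi=Q_\psi\subseteq Q_\phi$. Hence $\phi\equiv\psi$, and $w^*(\phi)=1$ by Remark 1.

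*Completeness.* Suppose that $\phi^*=g(\phi)$ has width $1$. We first show that it has no automorphism $\alpha\ne\mathrm{id}$. Its functions form an oriented forest. If $\alpha$ moves some tree to another tree, let $S$ be the former. Otherwise, $\alpha$ acts nontrivially within some tree. It fixes the center of that tree pointwise, because it cannot reverse an oriented edge. Root the tree at a central vertex, and let $S$ be the subtree of a moved vertex nearest to the root.

In both cases, $S$ and $\alpha(S)$ are disjoint and nonadjacent, and $\alpha$ fixes their outside neighbors. Consider the placement that applies $\alpha$ on $S$ and the placement that applies $\alpha^{-1}$ on $\alpha(S)$, each being the identity elsewhere. With direct links, their average load is $\mu^{\phi^*}$. Lemma 2 then contradicts irreducibility.

Next, compose $g$ with a random mapping of $\phi^*$ that fits $\mu^\phi$. In the resulting self-mapping of $\phi$, vertices with the same image under $g$ have the same marginal. The marginal of a function is supported on its own block. Hence $g$ fuses no function with an anchor and fuses functions only within blocks. Up to isomorphism, $\psi=g'(\phi^*)$ for some fusion $g'$.

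Finally, compose $g'$, the fractional mapping of $\psi$ constructed above, and $g$. We obtain a fractional mapping of $\phi^*$ that fits $\mu^{\phi^*}$ and has $P_a=P_b$ whenever $g'(a)=g'(b)$. By Lemma 4, some self-mapping has these marginals. By Lemma 3, its placements are automorphisms, and hence equal the identity. Each $P_a$ is therefore concentrated on $a$. So $g'$ is injective, and $\psi$ is isomorphic to $\phi^*$. ∎
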